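# Minimax estimation of the integrated volatility density under Poisson and equidistant sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic volatility model $dY_t=\sqrt{V_t}\,dW_t$, let $V$ be a stationary mixing scalar diffusion independent of $W$. Its diffusion coefficient and stationary density are locally bounded above and below, and no smoothness is assumed. We estimate the density of the logarithm of the integrated volatility on a compact interval, from $n$ returns with fixed mean spacing. This density is always Gevrey of order $3/2$. With Poisson sampling times it can be estimated with quadratic risk $O(n^{-1/2+\varepsilon})$, and $O(n^{-1+\varepsilon})$ if $V$ is reflected at or below a known level. For intervals around the origin, and classes that allow the coefficients to degenerate polynomially at $0$ and $\infty$, both exponents are optimal. In the same setting, equidistant sampling admits no polynomial rate, even when $V$ is bounded.

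**Keywords.** Density deconvolution. Diffusion processes. Integrated volatility. Minimax rates. Random sampling.

## 1 Introduction

This paper is concerned with the stochastic volatility model
$$dY_t=\sqrt{V_t}\,dW_t,\qquad Y_0=0, \tag{1}$$
where $V$ is an unobserved stationary scalar diffusion, independent of the Brownian motion $W$. We estimate the density $g_t$ of $\ln(A_t/t)$, where
$$A_t=\int_0^tV_s\,ds$$
is the integrated volatility over a fixed horizon $t$. The law of $A_t$ is the mixing distribution in the formula of Hull and White (1987). The data are $n$ returns whose mean spacing $\Delta$ does not tend to zero.

On an equidistant grid, the logarithm of a squared return is $\ln A_\Delta$ plus an independent $\ln\chi^2_1$ noise. This noise is supersmooth, so deconvolution over Sobolev or Hölder classes gives logarithmic rates (Fan (1991)). Such rates were obtained by van Es *et al.* (2003) for the spot volatility and by van Zanten and Zareba (2008) for $g_\Delta$. Comte and Genon-Catalot (2006) observed that the stationary densities of the usual models are themselves supersmooth, which leads to polynomial rates. In their Section 5.2 they apply their estimator to $g_\Delta$ with $\Delta$ fixed. They assume that $g_\Delta$ exists, and leave its regularity, hence the rate, undetermined. Belomestny and Schoenmakers (2014) also obtain logarithmic or polynomial rates, according to the decay imposed on the Mellin transform of the target. See Brenner Miguel (2022) for a related approach. In these works the rate comes from an assumption on the unknown density, and the dynamics of $V$ serve mainly to control dependence and discretization.

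We ask which rate follows from the diffusion structure alone. Suppose that $V$ is mixing and that its diffusion coefficient and stationary density satisfy given local upper and lower bounds. The minimax quadratic risk for $g_\Delta$ on a compact interval is then as follows.

| | Poisson times | Equidistant times |
|---|---|---|
| $V$ reflected at or below a known level | $n^{-1+o(1)}$ | between $e^{-C(\ln n)^{6/7}}$ and $e^{-c(\ln n)^{2/3}}$ |
| no upper bound on $V$ | $n^{-1/2+o(1)}$ | between $e^{-C(\ln n)^{6/7}}$ and $e^{-c(\ln n)^{2/3}}$ |

The lower bounds require that the interval contain $0$ in its interior and that the local bounds allow polynomial degeneracy at $0$ and $\infty$ (Theorem 5.1). Thus a deconvolution problem with supersmooth noise can be solved at almost the parametric rate, with merely measurable coefficients. Replacing the Poisson times by a grid with the same mean step reduces the minimax exponent from $1$ to $0$.

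It is classical that Poisson sampling removes aliasing (Shapiro and Silverman (1960)) and gives access to the resolvent of a Markov process (Duffie and Glynn (2004)). For the coefficients of a directly observed diffusion, however, Chorowski and Trabs (2016) find the same minimax rates under Poisson sampling as Gobet *et al.* (2004) find on a grid.

The proofs borrow tools from several sources. The resolvent estimate with exponent $2/3$ is of the kind used for enhanced dissipation in shear flows (Gallagher *et al.* (2009), Wei (2021)). The reduction to a finite determinant is familiar in scattering theory (Dyatlov and Zworski (2019)). The lower bounds use Stieltjes–Krein strings, and one of them adapts the oscillating perturbation of Belomestny and Schoenmakers (2014).

Section 2 gives the assumptions. Section 3 states the regularity and stability results and defines the estimators. Upper bounds are in Section 4, lower bounds in Section 5 and examples in Section 6. Section 7 contains the proofs.

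## 2 Model and assumptions

### 2.1 Conditions on the volatility

Fix a nondecreasing function $\kappa:[2,\infty)\to[1,\infty)$ and a constant $M$.

**(A0)** $W$ is a standard Brownian motion independent of $V$.

**(A1)** There are an interval $J=(0,\beta)$ with $1\le\beta\le\infty$, a probability density $f$ on $J$ and a measurable function $a>0$ such that $V$ is the stationary diffusion with Dirichlet form
$$\mathcal E(h,k)=\int_J a\,h'\,\overline{k'}\,f\,dv .$$
The domain consists of all locally absolutely continuous $h\in\mathbb L^2(f)$ with $\mathcal E(h):=\mathcal E(h,h)<\infty$. Accessible endpoints are therefore reflecting. If $\beta=\infty$, this endpoint is not accessible.

**(A2)** The strong mixing coefficient of $V$ satisfies $\int_0^\infty\alpha_V(s)\,ds\le M$.

**(A3)** For every $L\ge2$, both $a$ and $f$ take values in $[1/\kappa(L),\kappa(L)]$ on $J\cap[1/L,L]$.

For $\bar\beta\in[2,\infty]$, let $\mathcal C(\bar\beta)$ be the class of models satisfying (A0)–(A3) with $\beta\le\bar\beta$.

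**Comments on the assumptions.**

- For an ergodic solution of $dV_t=b(V_t)dt+\sigma(V_t)dB_t$, one has $a=\sigma^2/2$, and $f$ is the stationary density.
- Every diffusion satisfying Assumptions (A'1) and (A2) of Comte and Genon-Catalot (2006) belongs to $\mathcal C(\infty)$ for some $\kappa$ and $M$. Their Assumptions (A3)–(A5) are not needed.
- Since $\kappa$ is arbitrary, (A3) does not restrict the behaviour of a single model at $0$ or at $\infty$. A finite $\beta$ is a nondegenerate reflecting boundary.

### 2.2 Observations and risk

Fix $\Delta>0$. We observe times $0=T_0<T_1<\dots<T_n$ and the returns $D_j=Y_{T_j}-Y_{T_{j-1}}$. Put $\tau_j=T_j-T_{j-1}$. We compare two designs.

**(P)** The $\tau_j$ are independent exponential variables with mean $\Delta$, independent of $(V,W)$.

**(E)** $\tau_j=\Delta$ for all $j$.

For $t>0$ and a compact interval $I$, the minimax risks under the two designs are denoted by $\mathcal R_n^P(\bar\beta)$ and $\mathcal R_n^E(\bar\beta)$. Each is defined as
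$$\inf_{\hat g}\ \sup_{\mathcal C(\bar\beta)}\mathbb E\|\hat g-g_t\|^2_{\mathbb L^2(I)} .$$
Constants $c,C>0$ may depend on $\kappa,M,\bar\beta,\Delta,t,I$ and on the exponents chosen. They never depend on $n$ or on the model in the class.

## 3 The estimation method

### 3.1 Notation

For $\operatorname{Re}z>0$ and $\operatorname{Re}\lambda>0$, set
$$R(z,\lambda)=\int_0^\infty e^{-zt}\,\mathbb E e^{-\lambda A_t}\,dt .$$
Under (P), for $p\in\mathbb R$ and $\lambda>0$,
$$\Psi(p,\lambda):=\mathbb E\big[e^{-ip\tau_1}\cos(\sqrt{2\lambda}\,D_1)\big]=\Delta^{-1}R(\Delta^{-1}+ip,\lambda). \tag{2}$$
We measure such functions in the Hilbert norm
$$\|\Psi\|_*^2=\iint_{\mathbb R^2}|\Psi(p,e^l)|^2\frac{dp\,dl}{\pi^2(1+p^2)(1+l^2)} .$$
Finally, put $\gamma_*=1$ if $\bar\beta<\infty$ and $\gamma_*=1/2$ if $\bar\beta=\infty$.

### 3.2 Heuristics

By (2), $R$ can be estimated at the parametric rate for real $\lambda$. Recovering $g_t$ requires complex $\lambda$, and analytic continuation is in general very unstable.

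Here $R$ is a matrix element of $(H+z+\lambda V)^{-1}$, where $-H$ is the generator of $V$. At frequency $\rho\approx|z|+|\lambda|$, two effects compete.

- Diffusion damps the contribution of this frequency to $g_t$ by a factor $e^{-c\rho^{2/3}}$.
- On a compact set, a scalar diffusion has only $O(\sqrt\rho)$ modes of energy at most $\rho$. The resolvent thus has few poles, and continuing it past them costs a factor $e^{C\sqrt\rho\ln\rho}$.

Since $1/2<2/3$, the damping prevails.

### 3.3 Regularity and the contrast property

**Theorem 3.1** *For every model in $\mathcal C(\infty)$ and every $t>0$, the density $g_t$ exists and is infinitely differentiable on $\mathbb R$. For every compact interval $I$,*
$$\sup_I|g_t^{(k)}|\le C^{k+1}(k!)^{3/2},\qquad k\ge0 .$$

The order $3/2$ cannot be lowered (Section 6.3). This regularity does not by itself give polynomial rates. For independent data and a Fourier decay of order $e^{-c|u|^{2/3}}$, the minimax deconvolution rate is slower than any power of $n$ (Butucea and Tsybakov (2008)). The polynomial rates come from the next result.

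**Theorem 3.2** *Let $0<\gamma<\gamma_*$, let $t>0$ and let $I$ be a compact interval. Any two models in $\mathcal C(\bar\beta)$, with characteristics $(g_t,\Psi)$ and $(\tilde g_t,\tilde\Psi)$, satisfy*
$$\sup_I|g_t-\tilde g_t|\le C\,\|\Psi-\tilde\Psi\|_*^{\gamma}.$$

### 3.4 The estimators

Under (P), let
$$\hat\Psi_n(p,\lambda)=\frac1n\sum_{j=1}^ne^{-ip\tau_j}\cos(\sqrt{2\lambda}\,D_j).$$
Fix a sequence of models in $\mathcal C(\bar\beta)$ whose functions $\Psi$ are $\|\cdot\|_*$-dense among those of the class. Select the first one for which the contrast $\|\hat\Psi_n-\Psi\|_*$ is within $n^{-1/2}$ of its infimum. Let $\hat g_t$ be the density $g_t$ of the selected model.

Under (E) we use localized deconvolution. Put $Z_j=\ln(D_j^2/\Delta)$, and let $\phi(u)=2^{iu}\Gamma(\frac12+iu)/\sqrt\pi$ be the characteristic function of $\ln\chi_1^2$. With $L=(\ln n)/8$, set
$$k_L(x)=\frac{\sin Lx}{\pi x}e^{-L^{2/3}x^2},\qquad \check g_\Delta(x)=\frac1{2\pi n}\sum_{j=1}^n\int e^{iu(Z_j-x)}\frac{k_L^*(u)}{\phi(u)}\,du,$$
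where $k^*(u)=\int e^{iux}k(x)\,dx$.

## 4 Quadratic risk of the estimators

**Theorem 4.1** *Under (P), for every $\gamma<\gamma_*$, every $t>0$ and every compact interval $I$,*
$$\sup_{\mathcal C(\bar\beta)}\mathbb E\sup_I|\hat g_t-g_t|^2\le Cn^{-\gamma}.$$

The same selected model serves for all $\gamma$, $t$ and $I$. In particular, the horizon may be much shorter than the mean spacing of the data. The estimator uses knowledge of the class, and we make no claim about its computational cost.

**Theorem 4.2** *Under (E), for every compact interval $I$ and $n\ge2$,*
$$\sup_{\mathcal C(\infty)}\mathbb E\sup_I|\check g_\Delta-g_\Delta|^2\le Ce^{-c(\ln n)^{2/3}}.$$

This rate is faster than every power of $1/\ln n$, and $\check g_\Delta$ does not depend on the class.

## 5 Lower bounds

### 5.1 Main result

**Theorem 5.1** *Assume that $\kappa(L)\ge(2L)^6$ for all $L\ge2$, that $M\ge1$, and that $I=[x_0,x_1]$ with $x_0<0<x_1$. Let $t>0$, $\varepsilon>0$ and $\bar\beta\in[2,\infty]$. For all large $n$:*

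*(i)* $\mathcal R_n^P(\bar\beta)\ge c/n$;

*(ii)* $\mathcal R_n^P(\infty)\ge n^{-1/2-\varepsilon}$;

*(iii)* $\mathcal R_n^E(\bar\beta)\ge\exp(-C(\ln n)^{6/7})$.

The risks are bounded by Theorem 3.1. Theorems 4.1 and 5.1 therefore determine the minimax exponents.

**Corollary 5.1** *Under the assumptions of Theorem 5.1,*
$$\lim_{n\to\infty}\frac{-\ln\mathcal R_n^P(\bar\beta)}{\ln n}=\begin{cases}1,&\bar\beta<\infty,\\ 1/2,&\bar\beta=\infty,\end{cases}\qquad\qquad \lim_{n\to\infty}\frac{-\ln\mathcal R_n^E(\bar\beta)}{\ln n}=0 .$$

### 5.2 Discussion of the rates

In the models used for (iii), the volatility makes short stops near $0$. We modify the law of their durations while preserving of order $\ln n$ moments. A grid hardly detects this change, but the upper tail of $A_t$ is sensitive to it. The models used for (ii) have brief, very high peaks of volatility.

Both constructions use the freedom left by (A3) near $0$ or $\infty$. Also, the two densities in (iii) are separated near the upper end of their support. We do not claim (iii) for classes with constant $\kappa$, or for intervals that stay away from that end.

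The exact rate under (E) remains open: Theorems 4.2 and 5.1 leave a gap between the powers $2/3$ and $6/7$ of $\ln n$. Leverage and the density of the spot volatility are not treated here.

## 6 Examples

### 6.1 Classical models

The exponential Ornstein–Uhlenbeck process, the Cox–Ingersoll–Ross process under the Feller condition and the stationary bilinear process are $\rho$-mixing (Genon-Catalot *et al.* (2000)). Their functions $a$ and $f$ are continuous and positive on $(0,\infty)$. Theorems 3.1, 4.1 and 4.2 apply with $\bar\beta=\infty$, and no moment condition is needed.

### 6.2 Rough perturbations

In any of these models, multiply $a$ and $f$ by measurable functions bounded away from $0$ and $\infty$, and renormalize $f$. The spectral gap changes by at most a bounded factor, so (A1)–(A3) still hold. This covers threshold models with discontinuous coefficients. Under (P) the risk remains $O(n^{-1/2+\varepsilon})$.

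### 6.3 Reflected diffusions

Let $J=(0,1)$, with $a$ and $f$ measurable and bounded away from $0$ and $\infty$. Under (P) the risk is $O(n^{-1+\varepsilon})$. Yet $g_t$ vanishes on $(0,\infty)$, so it is not analytic.

Take $a=f=1$. The path stays within $r^{-1/3}$ of $1$ during $[0,t]$ with probability at least $e^{-Cr^{2/3}}$. Hence $\mathbb Ee^{-r(t-A_t)}\ge e^{-Cr^{2/3}}$ for large $r$. A density of Gevrey order $s>1$ that vanishes on $(0,\infty)$ would give the upper bound $Ce^{-cr^{1/s}}$. The order $3/2$ in Theorem 3.1 is therefore sharp.

## 7 Appendix: Proofs

### 7.1 The resolvent on a family of contours

Fix $L_0\ge2$ and $v_0\in[1/L_0,L_0]$, and write $w=v/v_0$. Constants in Sections 7.1 and 7.2 may depend on $L_0$ but not on $v_0$. Let $\|\cdot\|$ be the norm of $\mathbb L^2(f)$. Let $\mathcal H$ be the space of functions with
$$\|h\|_{\mathcal H}^2=\mathcal E(h)+\int(1+v)|h|^2f\,dv<\infty,$$
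and let $\mathcal H^*$ be its antidual. Define $H_{z,\lambda}:\mathcal H\to\mathcal H^*$ by
$$\langle H_{z,\lambda}h,k\rangle=\mathcal E(h,k)+\int(z+\lambda w)\,h\bar k\,f\,dv .$$
The adjoint of this operator is its complex conjugate. Hence an estimate $\|h\|_{\mathcal H}\le C\|H_{z,\lambda}h\|_{\mathcal H^*}$ implies invertibility.

On the open set where $H_{z,\lambda}$ is invertible, the function
$$R_0(z,\lambda)=\langle H_{z,\lambda}^{-1}1,1\rangle$$
is holomorphic and bounded by $\|H_{z,\lambda}^{-1}\|$. By the Feynman–Kac formula, $R_0(z,\lambda)=R(z,\lambda/v_0)$ when both real parts are positive. By the spectral theorem, $H_{z,\lambda}$ is invertible for $\lambda>0$ and $z\notin(-\infty,0]$, and then
$$|R_0(z,\lambda)|\le1/\operatorname{dist}(z,(-\infty,0]). \tag{3}$$

Put $b_0=1/\Delta$ and $b=b_0+1$. For $(p,u)\in\mathbb R^2$, let $\rho=(1+p^2+u^2)^{1/2}$ and $\omega=p+u$. Take $0<\varepsilon\le1/10$ and $0<c_0\le\varepsilon/200$. For $s\in[0,1]$, let $\Sigma_s\subset\mathbb C^2$ be the surface
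$$z=b+ip+s\Big(\varepsilon\frac{\omega^2/2-2\omega p}{\rho}-c_0\rho^{2/3}\Big),\qquad \lambda=b+iu+s\varepsilon\frac{\omega^2-2\omega u}{\rho}.$$
This parametrization has bounded derivatives in $(p,u)$, and $|\operatorname{Re}z|,|\operatorname{Re}\lambda|\le b+5\varepsilon\rho$. On $\Sigma_1$,
$$\operatorname{Re}(z+\lambda)=2b-\frac{\varepsilon\omega^2}{2\rho}-c_0\rho^{2/3}\le2b-c_0\rho^{2/3}. \tag{4}$$

We also have $2|\omega|\le3\rho$, $\ \omega^2/\rho\ge|\omega|-\rho/4$ and $\rho\le1+2\min(|p|,|u|)+|\omega|$. It follows that on $\Sigma_1$, both $\zeta=z-b_0$ and $\zeta=\lambda$ satisfy $\operatorname{Re}\zeta+4\varepsilon|\operatorname{Im}\zeta|\ge\varepsilon\rho/4$. Hence, on $\Sigma_1$,
$$\varepsilon\rho/8\le|\zeta|\le C\rho,\qquad|\arg\zeta|\le\pi/2+4\varepsilon,\qquad\zeta\in\{z-b_0,\ z,\ \lambda\}. \tag{5}$$

**Lemma 7.1** *If $c_0$ is small enough, then $H_{z,\lambda}$ is invertible on every $\Sigma_s$, and $\|H_{z,\lambda}^{-1}\|\le C\rho^{1/3}$.*

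**Proof.** Let $h\in\mathcal H$ and $X=\|H_{z,\lambda}h\|_{\mathcal H^*}\|h\|_{\mathcal H}$. Multiply $\langle H_{z,\lambda}h,h\rangle$ by $1-2is\varepsilon\omega/\rho$ and take the real part. Since $\operatorname{Im}(z+\lambda w)=p+uw$, this gives
$$\mathcal E(h)+\int\Big[b(1+w)+\frac{s\varepsilon\omega^2}{\rho}\Big(w+\frac12\Big)-sc_0\rho^{2/3}\Big]|h|^2f\,dv\le2X. \tag{6}$$
If $c_0\rho^{2/3}\le\frac12+\varepsilon\omega^2/(2\rho)$, the bracket is at least $(1+w)/2$ and the result follows.

Otherwise $\rho>1000$ and $|\omega|\le\rho/10$. Then $|u|\ge\rho/2$, and $w_0=-p/u$ satisfies $|w_0-1|\le1/5$. Put $r=\rho^{-1/3}<1/10$ and
$$\chi=\operatorname{sign}(u)\max\{-1,\min(1,(w-w_0)/r)\}.$$
By (A3), $\|\chi h\|_{\mathcal H}\le Cr^{-1}\|h\|_{\mathcal H}$. The imaginary part of $\langle H_{z,\lambda}h,\chi h\rangle$ gives
$$|u|\,r\int_{|w-w_0|\ge r}|h|^2f\,dv\le Cr^{-1}\big(\mathcal E(h)^{1/2}\|h\|+X\big).$$
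Comparing the values of $h$ at $w$ and at $w-2r$, and using (A3) again, we get
$$\int_{|w-w_0|<r}|h|^2f\,dv\le C\int_{|w-w_0|\ge r}|h|^2f\,dv+Cr^2\mathcal E(h).$$
As $|u|r^3\ge1/2$, these two inequalities imply $\|h\|^2\le C_1(r^2\mathcal E(h)+rX)$, where $C_1$ does not depend on $c_0$. Insert this in (6) and take $c_0\le1/(2C_1)$. We obtain $\|h\|_{\mathcal H}^2\le C\rho^{1/3}X$. □

**Proof of Theorem 3.1.** The measure $dt\,\mathbb P(A_t\in dx)$ on $[0,\infty)^2$ has Laplace transform $R$. Convolve it with the $\mathcal N(0,2hI_2)$ density. The value of the convolution at $(t,tv_0)$ is
$$\frac1{(2\pi i)^2v_0}\int_{\Sigma_0}e^{t(z+\lambda)+h(z^2+\lambda^2/v_0^2)}R_0(z,\lambda)\,dz\wedge d\lambda .$$
Its $k$-th derivative in $x$ is obtained by inserting the factor $(\lambda/v_0)^k$.

If $\varepsilon$ is small in terms of $L_0$, then $\operatorname{Re}(z^2+\lambda^2/v_0^2)\le C-c\rho^2$ on every $\Sigma_s$. The integrand is a closed form, being holomorphic. By Lemma 7.1 and Stokes' theorem, we may replace $\Sigma_0$ by $\Sigma_1$.

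Now let $h\to0$. By (4), the integrals converge uniformly for $v_0\in[1/L_0,L_0]$ and $t$ in compact subsets of $(0,\infty)$. So the measure has a continuous density $q_t(x)$ in this region, smooth in $x$, with
$$q_t^{(k)}(tv_0)=\frac1{(2\pi i)^2v_0^{k+1}}\int_{\Sigma_1}\lambda^ke^{t(z+\lambda)}R_0(z,\lambda)\,dz\wedge d\lambda . \tag{7}$$
The law of $A_t$ is weakly continuous in $t$, $A_t>0$ almost surely, and $L_0$ is arbitrary. Hence $q_t$ is the density of $A_t$ for every $t>0$.

The right side of (7) is bounded by
$$C^{k+1}\iint\rho^{k+1/3}e^{-c_0t\rho^{2/3}}dp\,du\le C^{k+1}(k!)^{3/2}.$$
Such bounds are preserved by analytic changes of variable and by multiplication by analytic functions. Since $g_t(x)=te^xq_t(te^x)$, the theorem follows. □

### 7.2 Proof of Theorem 3.2

We use the two-constants theorem (Ransford (1995), Section 4.3). Let $F$ be holomorphic on a domain and continuous up to its boundary. Suppose $|F|\le C$ everywhere and $|F|\le C\delta$ on a part $\Gamma$ of the boundary, with $\delta\le 1$. Then $|F(\zeta)|\le C\delta^{\varpi}$, where $\varpi$ is the harmonic measure of $\Gamma$ seen from $\zeta$.

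Put $\delta=\|\Psi-\tilde\Psi\|_*$. By Theorem 3.1 we may assume $\delta\le1$. Choose $L_0$ such that $e^I\subset(1/L_0,L_0)$. Take $\varepsilon$ and $c_0$ small enough for Lemma 7.1 and (7) to hold.

*Step 1: real $\lambda$.* The function $(p,l)\mapsto(R_0-\tilde R_0)(b_0+ip,e^l)$ is holomorphic and bounded for $|\operatorname{Im}p|<b_0/2$ and $|\operatorname{Im}l|<\pi/2$. So each of its derivatives is bounded on $\mathbb R^2$. By (2) and the Gagliardo–Nirenberg inequality on unit squares,
$$|R_0-\tilde R_0|(b_0+ip,e^l)\le C(1+|p|)(1+|l|)\,\delta^{1-\varepsilon}.$$
By (3), for $\lambda>0$ the function $(R_0-\tilde R_0)(z,\lambda)/z$ is bounded on the sector $|\arg(z-b_0)|\le3\pi/4$. Apply the two-constants theorem on the half-plane $\operatorname{Re}z>b_0$ and on the two adjacent sectors of angle $\pi/4$. This yields
$$|R_0-\tilde R_0|(z,\lambda)\le C|z|(1+|\ln\lambda|)\,\delta^{1-7\varepsilon},\qquad\lambda>0,\quad|\arg(z-b_0)|\le\tfrac\pi2+4\varepsilon. \tag{8}$$

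*Step 2: a domain for $\lambda$.* Fix $(z,\lambda_0)\in\Sigma_1$, with its value of $\rho$. For $\Lambda>1$, let $\Gamma=[\rho/\Lambda,\Lambda\rho]$ and
$$U=\begin{cases}\{|\lambda|<\Lambda\rho\},&\bar\beta<\infty,\\ \{\rho/\Lambda<|\lambda|<\Lambda\rho,\ |\arg\lambda|<\pi-1/\Lambda\},&\bar\beta=\infty.\end{cases}$$
Consider the harmonic measure of $\Gamma$ in $U\setminus\Gamma$, seen from $\lambda_0$. As $\Lambda\to\infty$, it increases to $1$ in the first case, by recurrence of planar Brownian motion. In the second case it increases to $1-|\arg\lambda_0|/\pi$. By (5), scaling and Dini's theorem, the convergence is uniform on $\Sigma_1$. Fix $\Lambda$ so that this harmonic measure is always at least $\gamma_*-2\varepsilon$.

*Step 3: a perturbation of rank $O(\sqrt\rho)$.* Let $J_L=J\cap[1/L,L]$, where $L$ is a large constant, with $L>\bar\beta$ if $\bar\beta<\infty$. Divide $J_L$ into $N$ equal intervals. Let $\Pi$ be the orthogonal projection of $\mathbb L^2(f)$ onto the span of their indicators. Write $\|\cdot\|_L$ for the norm of $\mathbb L^2(J_L,f)$. By (A3) and Poincaré's inequality,
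$$\|h-\Pi h\|_L\le CN^{-1}\mathcal E(h)^{1/2}. \tag{9}$$
We claim that there are $K\le C\rho$ and $N\le C\sqrt\rho$ such that
$$G(\lambda)=(H_{z,\lambda}+K\Pi)^{-1}\ \text{ exists and }\ \|G(\lambda)\|\le C\qquad\text{for all }\lambda\in\overline U. \tag{10}$$

To prove this, define a phase $\varphi(v)$. If $\bar\beta<\infty$, take $\varphi=\frac12\arg z$. Otherwise take $\varphi=\frac12\arg z$ for $v\le1/L$, $\varphi=\frac12\arg\lambda$ for $v\ge L$, and interpolate linearly. In both cases $\cos\varphi\ge c$.

By (5), if $L$ is large in terms of $\varepsilon$, $\Lambda$ and $L_0$, then $z$ dominates $\lambda w$ for $v<1/L$. When $\bar\beta=\infty$, $\lambda w$ also dominates $z$ for $v>L$. Hence
$$\operatorname{Re}\big(e^{-i\varphi}(z+\lambda w)\big)\ge c(1+v)\qquad\text{on }J\setminus J_L .$$
Together with (9), this gives
$$\begin{aligned}\operatorname{Re}\langle(H_{z,\lambda}+K\Pi)h,e^{i\varphi}h\rangle\ \ge\ &c\,\mathcal E(h)+c\int_{J\setminus J_L}(1+v)|h|^2f\,dv\\&+(cK-C\rho)\|h\|_L^2-C(1+K/N)\,\mathcal E(h)^{1/2}\|h\|_L .\end{aligned}$$
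Take $K=C_2\rho$ and $N=\lceil C_3\sqrt K\rceil$ with $C_2,C_3$ large. The right side is then at least $c\|h\|_{\mathcal H}^2$. Since $\|e^{i\varphi}h\|_{\mathcal H}\le C\|h\|_{\mathcal H}$ and $\Pi$ is real and symmetric, (10) follows.

*Step 4: continuation in $\lambda$.* On the $N$-dimensional range of $\Pi$, let $Q(\lambda)=\mathrm{Id}-K\Pi G(\lambda)\Pi$. Wherever $H_{z,\lambda}$ is invertible, the resolvent identity gives
$$Q^{-1}=\mathrm{Id}+K\Pi H_{z,\lambda}^{-1}\Pi,\qquad R_0=\langle G1,1\rangle+K\langle GQ^{-1}\Pi G1,1\rangle. \tag{11}$$
We have $\|Q\|\le C\rho$. By Cramer's rule, $\det Q$ and $R_0\det Q$ extend holomorphically to a neighbourhood of $\overline U$, and are bounded on $\overline U$ by $(C\rho)^{N+1}$. The same holds for the second model. So
$$F=\det Q\,\det\tilde Q\,(R_0-\tilde R_0)$$
is holomorphic and bounded by $(C\rho)^{2N+2}$ on $\overline U$. By (8), it is bounded by $(C\rho)^{2N+4}\delta^{1-7\varepsilon}$ on $\Gamma$.

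At $\lambda_0$, Lemma 7.1 and (11) give $\|Q^{-1}\|\le C\rho^{4/3}$. Thus $|\det Q(\lambda_0)|\ge(C\rho)^{-2N}$, and likewise for $\tilde Q$. The two-constants theorem applied to $F$ now shows that
$$|R_0-\tilde R_0|\le e^{C\sqrt\rho\,\ln(2\rho)}\,\delta^{(1-7\varepsilon)(\gamma_*-2\varepsilon)}\qquad\text{on }\Sigma_1 .$$
Insert this in (7) with $k=0$, and use (4). The integral
$$\iint e^{C\sqrt\rho\,\ln(2\rho)-c_0t\rho^{2/3}}\,dp\,du$$
is finite, and $\varepsilon$ can be taken arbitrarily small. □

### 7.3 The upper bounds

**Proof of Theorem 4.1.** Given the sampling times, the mean of the $j$-th term of $\hat\Psi_n$ depends only on $\tau_j$. Given also $V$, the terms are independent, and the mean of the $j$-th is a bounded function of $V$ on $[T_{j-1},T_j]$. So the covariance of the terms $i<j$ is at most $C\,\mathbb E\alpha_V(T_{j-1}-T_i)$ in modulus.

Since $\sum_{j\ge1}\mathbb E\alpha_V(T_j)\le M/\Delta$, we get $\mathbb E\|\hat\Psi_n-\Psi\|_*^2\le C/n$. The function $\Psi$ of the selected model is within $2\|\hat\Psi_n-\Psi\|_*+n^{-1/2}$ of the true one. Theorem 3.2 and Jensen's inequality conclude the proof. □

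**Proof of Theorem 4.2.** The function $k_L^*$ is the convolution of $\mathbf 1_{[-L,L]}$ with the $\mathcal N(0,2L^{2/3})$ density. Also $|\phi(u)|=(\cosh\pi u)^{-1/2}\ge e^{-\pi|u|/2}$. As above, the empirical characteristic function of the $Z_j$ has variance at most $C/n$. By Minkowski's inequality,
$$\mathbb E\sup|\check g_\Delta-k_L\star g_\Delta|^2\le\frac Cn\Big(\int k_L^*(u)e^{\pi|u|/2}du\Big)^2\le\frac{Ce^{4L}}n=\frac C{\sqrt n}.$$

For the bias, let $0\le\chi\le1$ be a compactly supported function of Gevrey order $3/2$, equal to $1$ within distance $1$ of $I$. On $I$ we have $|k_L\star((1-\chi)g_\Delta)|\le e^{-L^{2/3}}$. Theorem 3.1 gives $|(\chi g_\Delta)^*(u)|\le Ce^{-c|u|^{2/3}}$. Finally, $0\le1-k_L^*\le1$ everywhere, and $1-k_L^*(u)\le2e^{-L^{4/3}/16}$ for $|u|\le L/2$. By Fourier inversion, the bias on $I$ is at most $Ce^{-cL^{2/3}}$. □

### 7.4 The lower bounds

We use the two-point bound (Tsybakov (2009), Chapter 2). Suppose two models have observation laws within total variation distance $1/2$, and densities at distance $d$ in $\mathbb L^2(I)$. Then the minimax risk is at least $d^2/16$.

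**Proof of Theorem 5.1 (i).** Let $V$ be given by $a=f=1$ on $(0,1)$, and compare it with $e^hV$, where $h=c/\sqrt n$. Given $V$ and the sampling times, the returns are independent Gaussian variables. So the Kullback divergence is at most $Cnh^2$.

The two densities are $g_t$ and $g_t(\cdot-h)$. The function $g_t$ is smooth, vanishes on $(0,\infty)$ and has positive mass on $(x_0,0)$. Hence their distance is at least $ch$. □

For (ii) and (iii) it is convenient to work with limits of models. Let $B$ be a Brownian motion with generator $d^2/dy^2$, reflected on a compact interval containing $[0,1]$. Let $L_s^y$ be its occupation density. Given finite measures $m\ne0$ and $\bar m$ on the interval, start $B$ from the law $m/|m|$ and set
$$\sigma_t=\inf\Big\{s:\int L_s^y\,m(dy)>t\Big\},\qquad A_t=\int L^y_{\sigma_t}\,\bar m(dy),\qquad Y_t=W_{A_t}.$$
We call $(m,\bar m)$ a *generalized model*. We need three standard facts.

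**(a)** Suppose that $m$ has a density bounded away from $0$ and $\infty$, and that $\bar m=v\,m$. Here $v$ is continuous, piecewise $C^1$ with $v'>0$, and zero at the left endpoint. Then $V_t=v(B_{\sigma_t})$ is a diffusion of the form (A1), with
$$f\circ v=\frac m{|m|\,v'},\qquad a\circ v=\frac{v'^2}m .$$
Since $|h(y)-h(0)|^2\le|y|\int h'^2$, its spectral gap is at least $1/\int|y|\,m(dy)$. Hence $\int\alpha_V\le\frac14\int|y|\,m(dy)$.

**(b)** If $(m_k,\bar m_k)\to(m,\bar m)$ weakly, the finite-dimensional laws of $A$ converge (compare Stone (1963)). To see this, obtain all the reflected motions by folding one Brownian path, with convergent starting points. By joint continuity of local time, both additive functionals converge locally uniformly. Then $\sigma^k_t\to\sigma_t$ whenever $\sigma$ is continuous at $t$. For fixed $t>0$, this holds almost surely by stationarity.

By Scheffé's lemma, the observation laws then converge in total variation, provided the limiting increments of $A$ are almost surely positive. They always do so if independent Gaussian noise of fixed variance is added to the returns.

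**(c)** Let $\Phi(\zeta)=\sum_{j=1}^Nc_j\zeta/(\zeta+\mu_j)$, with $c_j>0$ and distinct $\mu_j>0$. By Stieltjes' theorem there is a measure $m_\Phi$ with $N$ atoms, on a prescribed side of a given point, with the following property (Kac and Krein (1974), Kotani and Watanabe (1982)). Read at the inverse local time of that point, $\int L^y\,m_\Phi(dy)$ is a compound Poisson process with Lévy density $\sum_jc_j\mu_je^{-\mu_j\ell}$. This process is independent of the motion on the other side. The first moment of $m_\Phi$ about the point is the trace of its Dirichlet Green operator, namely $\sum_j1/\mu_j$.

**Proof of Theorem 5.1 (iii).**

*Step 1: the models.* Put
$$N=\lceil10\ln n\rceil,\quad\mu=N\max(2,12/\Delta),\quad\mu_j=\frac\mu{\sin^2\frac{(2j-1)\pi}{4N}}\ \ (1\le j\le N),\quad r=C_4N^{9/7},$$
where $C_4$ is chosen in Step 2. Then $\mu\le\mu_j\le4N^2\mu$. For $\theta\in[0,1]$, let $c_j=1+\theta d_j$, where the numbers $d_j\in[-\frac12,\frac12]$ are defined below. Let $\Phi_\theta$ be the corresponding function in (c). Consider the generalized model
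$$m=\mathbf 1_{[0,1]}dy+\delta_0+m_{\Phi_\theta},\qquad\bar m=y\,\mathbf 1_{[0,1]}dy,$$
with $m_{\Phi_\theta}$ placed to the left of $0$.

By (c), $A$ has the law of $\int_0^\cdot V(S_s)\,ds$ for the following stationary Markov process $S$. Its state space is $[0,1]$ together with $N$ extra states $o_1,\dots,o_N$. On $[0,1]$ it is a Brownian motion, sticky at $0$ and reflected at $1$. It jumps from $0$ to $o_j$ at rate $c_j$, and back at rate $\mu_j$. The volatility is $V(y)=y$ on $[0,1]$ and $V(o_j)=0$. The reversing measure of $S$, and the form of its negative generator $H$, are
$$m_\theta=dy+\delta_0+\sum_j\frac{c_j}{\mu_j}\delta_{o_j},\qquad\int_0^1h'^2\,dy+\sum_jc_j(h(o_j)-h(0))^2 .$$
Note that $2\le|m_\theta|\le11/4$.

Let $e_1\le e_2$ be the two lowest eigenvalues of $H+r(1-V)$. Let $\lambda_1<\lambda_2$ be those of $-d^2/dy^2+y$ on $(0,\infty)$ with a Neumann condition. We bound $e_1$ above by imposing a Dirichlet condition at $0$, and $e_2$ below by decoupling the $N+1$ atoms from the interval. After rescaling by $r^{1/3}$, the min-max principle gives, uniformly in the $c_j$,
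$$e_1\le(\lambda_1+o(1))r^{2/3},\qquad e_2\ge(\lambda_2-o(1))r^{2/3}. \tag{12}$$

Let $\zeta_0=r-e_1$, computed at $\theta=0$. Then $r/2\le\zeta_0\le r$ for large $n$. With $\mathsf T_N$ the Chebyshev polynomial, define the $d_j$ by the partial fraction expansion
$$\Phi_1(\zeta)-\Phi_0(\zeta)=\sum_j\frac{d_j\zeta}{\zeta+\mu_j}=\frac{1-\zeta_0/\zeta}{6r\,\mathsf T_N(1+2\mu/\zeta)} . \tag{13}$$
The poles of the right side are exactly the points $-\mu_j$. Since $|\mathsf T_N'|\ge N$ at the zeros of $\mathsf T_N$, we get $|d_j|\le(\mu_j+\zeta_0)/(12r\mu N)\le1/2$ for large $n$. The right side of (13) is $O(\zeta^{N-1})$ at $0$, so
$$\sum_jd_j\mu_j^{-k}=0,\qquad1\le k\le N-2. \tag{14}$$
In particular, $|m_\theta|$ does not depend on $\theta$.

*Step 2: separation.* Let $\psi\ge0$ be the ground state of $H+r(1-V)$ at $\theta=0$, normalized by $\psi(0)=1$. At the atoms, the eigenvalue equation reads
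$$\psi(o_j)=\frac{\mu_j}{\mu_j+\zeta_0},\qquad\psi'(0)=\zeta_0+\Phi_\theta(\zeta_0).$$
By (13), $\Phi_1(\zeta_0)=\Phi_0(\zeta_0)$. So $\psi$ is also an eigenfunction at $\theta=1$, with the same eigenvalue. By (12) it is again the ground state. Moreover,
$$\int\psi\,dm_\theta=\int_0^1\psi\,dy+1+\frac{\Phi_\theta(\zeta_0)}{\zeta_0},\qquad\int\psi^2dm_\theta=\int_0^1\psi^2dy+1+\Phi_\theta'(\zeta_0).$$

The first quantity is at least $1$ and does not depend on $\theta$. The second is at most $Cre^{2\sqrt r}$, because $|\psi''|\le r\psi$ and $0\le\psi'(0)\le2r$. Its values at $\theta=1$ and $\theta=0$ differ by
$$\frac1{6r\zeta_0\mathsf T_N(1+2\mu/\zeta_0)}\ge\frac{e^{-3N\sqrt{\mu/r}}}{6r^2},$$
where we used $\mathsf T_N(1+2x)\le e^{2N\sqrt x}$ for $x\geq0$.

By the spectral expansion,
$$\mathbb E_\theta e^{-r(t-A_t)}=\frac{(\int\psi\,dm_\theta)^2}{|m_\theta|\int\psi^2dm_\theta}\,e^{-te_1}+O(e^{-te_2}).$$
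Hence, for large $n$,
$$\big|(\mathbb E_1-\mathbb E_0)e^{-r(t-A_t)}\big|\ge e^{-te_1-5\sqrt r-3N\sqrt{\mu/r}}-e^{-t(\lambda_2-o(1))r^{2/3}}.$$
Here $r^{2/3}=C_4^{2/3}N^{6/7}$, $\ N\sqrt{\mu/r}=CC_4^{-1/2}N^{6/7}$ and $\sqrt r=o(N^{6/7})$. By (12), a large enough $C_4$ gives
$$\big|(\mathbb E_1-\mathbb E_0)e^{-r(t-A_t)}\big|\ge e^{-CN^{6/7}}. \tag{15}$$

*Step 3: the smoothed returns have almost the same law.* Add to each return an independent $\mathcal N(0,n^{-4})$ variable. Since $V\le1$, the probability that some smoothed return exceeds $n$ in modulus is $O(1/n)$. Let $F$ be a function of the smoothed returns, with $|F|\le1$, that vanishes on this event.

Extend $S$ to negative times by stationarity. Let $F^{s,\ell}$ be the value of $F$ after a pause of length $\ell$ is inserted at time $s$. This means that the volatility is $0$ on $[s,s+\ell]$ and the later path is delayed by $\ell$. Set
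$$G(\ell)=\int_{-\ell}^{n\Delta}\mathbb E_\theta\big[\mathbf 1_{\{S_s=0\}}F^{s,\ell}\big]ds,\qquad\nu(\ell)=\sum_jd_j\mu_je^{-\mu_j\ell}.$$
Then
$$\frac d{d\theta}\mathbb E_\theta F=\int_0^\infty\nu(\ell)\,(G(\ell)-G(0))\,d\ell . \tag{16}$$
Indeed, the derivative of the generator is the bounded operator $h\mapsto\mathbf 1_{\{0\}}\sum_jd_j(h(o_j)-h(0))$, and a visit to $o_j$ is an exponential pause with rate $\mu_j$. Duhamel's formula therefore gives the part $s>0$ of (16). The part $s<0$ equals $|m_\theta|^{-1}\sum_j(d_j/\mu_j)\mathbb E_\theta[F\mid S_0=o_j]$, which is the contribution of the initial law.

We now show that $G$ extends holomorphically to the disc $|\ell|<\Delta/2$, with $|G|\le Cn^8$. On $\mathbb L^2(m_\theta)$, let
$$P_\tau^\xi=e^{-\tau(H+\xi^2V/2)},\qquad\xi\in\mathbb R .$$
For $\operatorname{Re}\tau>0$, this is a contraction that depends holomorphically on $\tau$. By the decoupling used for (12), its Hilbert–Schmidt norm is at most $C\sqrt N$ when $\operatorname{Re}\tau\ge\Delta/4$. For a family of operators $X^\xi$, write
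$$[X](y)=\frac1{2\pi}\int e^{-i\xi y-n^{-4}\xi^2/2}X^\xi\,d\xi .$$
Thus $[P_\Delta](y)$ is the one-period transition kernel of the state and the smoothed return $y$.

For $0\le\ell<\Delta/2$, split the integral defining $G$ according to the position of the pause. Let $\mathbf 1_0$ denote multiplication by the indicator of the atom $0$.

- If the pause lies inside one period, integration over $s$ replaces the kernel of that period by
$$(\Delta-\ell)\int_0^1\big[P_{x(\Delta-\ell)}\,\mathbf 1_0\,P_{(1-x)(\Delta-\ell)}\big](y)\,dx .$$
- If the pause covers a grid point, the kernel of the two adjacent periods is replaced by
$$\ell\int_0^1[P_{\Delta-x\ell}](y)\ \mathbf 1_0\ [P_{\Delta-(1-x)\ell}](y')\,dx .$$
At the grid points $0$ and $n\Delta$, one of the two returns is unobserved, and its factor $[P_\tau]$ becomes $P^0_\tau$.

These kernels are holomorphic for $|\ell|<\Delta/2$, with Hilbert–Schmidt norm at most $CNn^4$. Each is integrated over its initial and final states, and over $|y|,|y'|\le n$, against a function bounded by $1$. By the Markov property, this function does not depend on $\ell$. There are $2n+1$ terms, so $|G|\le CNn^7\le Cn^8$ on the disc.

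Let $G_N$ be the Taylor polynomial of $G$ at $0$ of degree $N-2$. Cauchy's inequalities, together with the bound $|G(\ell)|\le n\Delta+\ell$ for real $\ell\ge0$, give
$$|G(\ell)-G_N(\ell)|\le Cn^8(4\ell/\Delta)^{N-1}\qquad\text{for all }\ell\ge0 .$$
By (14), $\int\ell^k\nu(\ell)\,d\ell=0$ for $1\le k\le N-2$. So (16) is bounded in modulus by
$$Cn^8N\,(N-1)!\Big(\frac4{\Delta\mu}\Big)^{N-1}\le Cn^8N\,3^{-(N-1)}\longrightarrow0 .$$
The total variation distance between the smoothed laws at $\theta=0$ and $\theta=1$ therefore tends to $0$.

*Step 4: the smoothing is negligible.* In any model, the smoothing changes the law of the returns in total variation by at most
$$n\,\mathbb P(A_\Delta\le n^{-2})+C/n. \tag{17}$$
For $\lambda\ge1$, scaling gives $\int_0^1h^2dy+h(0)^2\le C\lambda^{-1/3}\int_0^1(h'^2+\lambda yh^2)\,dy$. Also,
$$\int h^2dm_\theta\le\int_0^1h^2dy+3h(0)^2+\frac2\mu\sum_jc_j(h(o_j)-h(0))^2 .$$
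Hence $H+n^2V\ge\mu/2$ for large $n$. It follows that $\mathbb P_\theta(A_\Delta\le n^{-2})\le e^{1-\Delta\mu/2}\le e^{1-6N}$, so (17) tends to $0$.

*Step 5: return to the class.* Fix $n$ and $\theta\in\{0,1\}$. Choose $l<0$ so that $m_{\Phi_\theta}$ is carried by $(l,0)$. Let $m_k$ be Lebesgue measure on $[0,1]$. On $[l,0]$, let it have a density with values in $[1/k,k]$ that converges weakly to $\delta_0+m_{\Phi_\theta}$. Let $v_k$ be piecewise linear, with values $0,1/k,1$ at $l,0,1$.

By (a), for large $k$ the functions $a$ and $f$ lie in $[1/4,1]$ on $(1/k,1)$ and in $[k^{-4},k^4]$ on $(0,1/k)$. Also $\int|y|\,m_k(dy)\to\frac12+\sum_j1/\mu_j\le1$. So these models belong to $\mathcal C(2)$ for large $k$, and they converge to the generalized model.

By (b), Steps 3 and 4, and the portmanteau theorem applied to (17), their observation laws are within distance $1/2$ when $n$, and then $k$, are large. They also satisfy (15), up to a factor $1/2$. Since $A_t\le t$, their densities $g_t^0$ and $g_t^1$ satisfy
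$$\big|(\mathbb E_1-\mathbb E_0)e^{-r(t-A_t)}\big|\le|I|^{1/2}\|g_t^1-g_t^0\|_{\mathbb L^2(I)}+e^{-rt(1-e^{x_0})}.$$
The last term is negligible because $r=C_4N^{9/7}$. This proves (iii). □

**Proof of Theorem 5.1 (ii).** Fix $0<\varepsilon\le1/10$. It suffices to prove the bound with $\varepsilon$ replaced by a fixed multiple of it.

*Step 1: the models.* Let $S$ be the stationary reflected Brownian motion on $[0,1]$ with generator $d^2/dy^2$. Let $\ell_t$ be its local time at $1$. Then $\mathbb E\ell_t=t$, and $\ell_t$ has exponential moments of all orders. Put $v(y)=(1-y)^{-1/2}-1$. For an integrable weight $w\ge0$ on $\mathbb R$, let
$$A_t=\int_0^tv(S_s)\,ds+X_{\ell_t},\qquad Y_t=W_{A_t}.$$
Here $X$ is an independent compound Poisson process with Lévy density
$$\nu(r)=\int w(x)\,e^x\exp(-e^xr)\,dx .$$

This process is a limit of models in $\mathcal C(\infty)$. First approximate $w(x)dx$ weakly by a measure with finitely many atoms. By (c), this gives the generalized model $m=\mathbf 1_{[0,1]}dy$, $\ \bar m=v\mathbf 1_{[0,1]}dy+m_\Phi$, with $m_\Phi$ carried by some interval $(1,l)$.

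Next, define $y_k$ by $v(y_k)=k$. On $[0,y_k]$, keep $v_k=v$ and $m_k=dy$. On $[y_k,l]$, put $v_k(y)=k+y-y_k$ and $m_k=\bar m_k/v_k$, where $\bar m_k$ has a density with values in $[1/k,k]$ and converges weakly to $m_\Phi$. By (a),
$$f(v)=\frac{2}{|m_k|(1+v)^3},\qquad a(v)=\frac{(1+v)^6}4\qquad\text{for }v<k .$$
For $v>k$ and $k$ large, both functions lie in $[k^{-4},k^4]$. Also $m_k\to\mathbf 1_{[0,1]}dy$ weakly. So these models belong to $\mathcal C(\infty)$ for large $k$. By (b), it is enough to treat the limits.

We compare the weights
$$w_0(x)=\frac1{1+x^2},\qquad w_1(x)=w_0(x)+\frac{e^{-(x-x_*)^2}\cos(\eta x+\varphi)}{4(1+x_*^2)},$$
where $\eta>0$, $x_*$ and $\varphi$ are chosen below. Since $1+x^2\le2(1+x_*^2)(1+(x-x_*)^2)$, we have $|w_1-w_0|\le w_0/2$.

*Step 2: divergence.* Given $S$, the process $Y$ is the sum of a Gaussian process and an independent compound Poisson process run with the clock $\ell_t$. The latter has Lévy density
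$$\tilde\nu(y)=\int w(x)k(x,y)\,dx,\qquad k(x,y)=2^{-1/2}e^{x/2}\exp(-\sqrt2\,e^{x/2}|y|).$$
For $0<\vartheta<\pi$ and $s=\cos(\vartheta/2)$, we have $|k(x+i\vartheta,y)|=s^{-1}k(x+2\ln s,y)$. Shift the integration in the perturbation term to the line $\operatorname{Im}x=\pi-\varepsilon$. Do the same for $\nu$, with the line $\operatorname{Im}x=\pi/2-\varepsilon$. Uniformly in $x_*$ and $\varphi$, we obtain
$$|\tilde\nu_1-\tilde\nu_0|\le Ce^{-(\pi-\varepsilon)\eta}\,\tilde\nu_0,\qquad\|\nu_1-\nu_0\|_{\mathbb L^1}\le Ce^{-(\pi/2-\varepsilon)\eta}. \tag{18}$$
The Kullback divergence between the observation laws is therefore at most
$$\mathbb E\ell_{T_n}\int\frac{(\tilde\nu_1-\tilde\nu_0)^2}{\tilde\nu_0}\le Cne^{-2(\pi-\varepsilon)\eta}.$$
This is at most $1/8$ for all $\eta\ge\eta_0$, where $\eta_0=\ln n/(2\pi-2\varepsilon)+O(1)$.

*Step 3: separation.* Let $\chi\ge0$ be continuous, supported in $te^I$, with $\chi(t)>0$. For $r\ge0$ and $\mu>0$, put
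$$h(r)=\mathbb E_0[\ell_t\,\chi(A_t+r)],\qquad K(\mu)=\mu\int_0^\infty e^{-\mu r}h(r)\,dr,$$
and let
$$\mathcal F(x_*,\eta)=\int e^{i\eta x-(x-x_*)^2}K(e^x)\,dx .$$
The function $h$ does not depend on $n$. It is continuous and supported in some interval $[0,r_0]$. It is not identically zero. Indeed, with positive probability $S$ touches $1$, moves quickly to a neighbourhood of $0$ and stays there, while $X$ does not jump. On this event, $\ell_t>0$ and $A_t<t$.

Condition on $S$ and expand the compound Poisson law to first order in $\nu_1-\nu_0$. Using (18) and $\int(w_1-w_0)=O(e^{-\eta^2/4})$, we get
$$(\mathbb E_1-\mathbb E_0)\chi(A_t)=\frac{\operatorname{Re}(e^{i\varphi}\mathcal F(x_*,\eta))}{4(1+x_*^2)}+O(e^{-(\pi-2\varepsilon)\eta}). \tag{19}$$

Since $K(\mu)\le C\min(1,\mu)$, we have $|\mathcal F(x_*,\eta)|\le C\min(1,e^{x_*})$. By Fubini's theorem,
$$\int e^{-\varepsilon x_*}\mathcal F(x_*,\eta)\,dx_*=\sqrt\pi\,e^{\varepsilon^2/4}\,\Gamma(1-\varepsilon+i\eta)\,\hat h(\varepsilon-i\eta), \tag{20}$$
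where $\hat h(\zeta)=\int_0^{r_0}h(r)r^{\zeta-1}dr$. The function $r_0^{-\zeta}\hat h(\zeta)$ is bounded, holomorphic and not identically zero on $\operatorname{Re}\zeta\ge\varepsilon$. Hence
$$\int\frac{\big|\ln|\hat h(\varepsilon-i\eta)|\big|}{1+\eta^2}\,d\eta<\infty .$$
So for large $n$, there is $\eta\in[\eta_0,(1+\varepsilon)\eta_0]$ with $|\hat h(\varepsilon-i\eta)|\ge e^{-\varepsilon\eta}$. By Stirling's formula, (20) then has modulus at least $ce^{-(\pi/2+\varepsilon)\eta}$.

The values $x_*\notin[-4\eta,2\eta/\varepsilon]$ contribute $O(e^{-2\eta})$ to (20). Therefore some $x_*$ in this interval satisfies
$$|\mathcal F(x_*,\eta)|\ge c\eta^{-1}e^{-(\pi/2+5\varepsilon)\eta}.$$
For a suitable $\varphi$, (19) is then at least $c\eta^{-3}e^{-(\pi/2+5\varepsilon)\eta}\ge n^{-1/4-O(\varepsilon)}$.

For the approximating models of Step 1, $|(\mathbb E_1-\mathbb E_0)\chi(A_t)|\le C\|g_t^1-g_t^0\|_{\mathbb L^2(I)}$. Pinsker's inequality and the two-point bound give $\mathcal R_n^P(\infty)\ge n^{-1/2-O(\varepsilon)}$. □
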